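# How Often Can the Number of Slices Reverse a Mean-Variance Ranking? A Sharp Bound for Quantile Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract**: The fused mean-variance filter of Yan and Tang (2016) cuts the response into $S$ slices for several values of $S$. Its theory assumes that all these slicings single out the same covariates. This paper determines how far they can disagree. For a continuous response, slices of equal probability, arbitrary covariates and a small margin $\Delta$, we prove the following. (i) As $S$ runs through the integers, the sliced population index makes at most $C\Delta^{-2}\log\log(1/\Delta)$ jumps of size $\Delta$, and the same bound holds for reversals of the order of two covariates with margin $\Delta$. (ii) This order is attained, including the iterated logarithm. We also find the exact order when $S\le M$, for all large $M$. (iii) Suppose that the index averaged over the positions of the cuts has a gap $\Delta$. Then fusing any $C\Delta^{-2}\log\log(1/\Delta)$ or more distinct slicings, each with at most $cn\Delta$ slices, gives sure screening when $\log p=o(n\Delta^2)$. With a smaller constant in place of $C$, there are slicings and a distribution for which the filter ranks the only active covariate last, with probability tending to one as $n\to\infty$.

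*Some key words*: Fused mean-variance filter; GCD sum; Jump inequality; Lower bound; Number of slices; Sure screening property.

## 1 Introduction

When the number $p$ of covariates far exceeds the sample size $n$, an analysis usually begins by ranking the covariates with a marginal index (Fan & Lv, 2008). Several model-free indices for this purpose rely on grouping the response. For example, Cui, Li and Zhong (2015) introduced the mean-variance (MV) index for a categorical response; Mai and Zou (2015) sliced a continuous response and, following Cook and Zhang (2014), summed Kolmogorov statistics over several numbers of slices; Yan and Tang (2016) combined the two constructions in the fused mean-variance (FMV) filter. For a continuous covariate, the unsliced MV index is one sixth of the coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021), with the covariate as the dependent variable.

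It has been a working belief since Li (1991) that the number of slices matters little. The results supporting this belief impose regularity on the conditional distribution. Hsing and Carroll (1992) and Zhu and Ng (1995) studied sliced inverse regression under variation conditions; Deng and Zhang (2022) used conditions of the same type to prove sure screening for a sliced form of Chatterjee's coefficient; Ngou et al. (2026) described the effect of the slice size on its variance when neighbouring conditional laws are close. Mai and Zou (2015) and Yan and Tang (2016) assume both a continuity condition and agreement of all the slicings in use. We know of no quantitative result on agreement that holds for arbitrary conditional distributions.

In this article we give such a result, and an example showing that it cannot be improved. Throughout, the response is continuous and the slices have equal probability. The findings are as follows.

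(i) The fluctuations of the sliced MV index in $S$ satisfy a square-sum inequality weighted by Euler's totient function.

(ii) For small $\Delta$, the largest possible number of jumps or rank reversals of size $\Delta$ has exact order $\Delta^{-2}\log\log(1/\Delta)$.

(iii) The same order gives the number of distinct slicings beyond which the positions of the cuts cannot spoil the fused filter, whichever slice numbers are chosen. In the extremal example, adding one slice to each slicing moves the only active covariate from last place to first.

Jump bounds of order $\Delta^{-2}$ are familiar for martingales and convolution averages (see Jones, Seeger & Wright, 2008). Quantile slicings are neither nested nor translation invariant, and their interaction is governed by the greatest common divisor (GCD) sums of Gál (1949). Gál's theorem involves $(\log\log)^2$. We show that only slice numbers of comparable size interact, which removes exactly one power. Our treatment of these sums adapts ideas of Aistleitner, Berkes and Seip (2015) and Lewko and Radziwiłł (2017).

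Section 2 defines the indices and Section 3 states the results. Section 4 constructs the extremal distribution, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Method

### 2.1 Motivation

Let $Y$ have a continuous distribution function $F_Y$, and regard $V=F_Y(Y)$ as a uniform point on the circle $\mathbb T=\mathbb R/\mathbb Z$. Let $X$ be any real random variable, with distribution function $F$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Put $e(x)=\exp(2\pi ix)$ and $\psi(x)=x-\lfloor x\rfloor-1/2$.

The function $f(v)=F(\cdot\mid V=v)-F(\cdot)$ takes values in the Hilbert space $L^2(dF)$, and $\|f(v)\|\le1$. Write $\|f\|_2^2=\int_{\mathbb T}\|f(v)\|^2dv$. Let $P_S$ replace a function by its average on each slice $[(g-1)/S,g/S)$, and let $A_Sf(v)=S\int_v^{v+1/S}f$. Define

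$$
{\rm MV}=\|f\|_2^2,\qquad {\rm MV}^S=\|P_Sf\|_2^2,\qquad \overline{\rm MV}^S=\|A_Sf\|_2^2 .
$$

The first two are the MV index and its version for the oracle uniform slicing of Yan and Tang (2016). The third, which we call the *sliding index*, is the average of ${\rm MV}^S$ over all rotations of the cuts, as in the averaged shifted histogram of Scott (1985). It depends on the width of the slices but not on their position. The effect of the position is therefore

$$
r_S=r_S(f)=\|P_Sf\|_2^2-\|A_Sf\|_2^2 .
$$

If $S$ divides $T$, then ${\rm MV}^S\le{\rm MV}^T$. Along nested slicings there are thus at most $1/\Delta$ jumps of size $\Delta$. The slicings $S=3,4,5,\ldots$ used in practice are not nested. The following lemma isolates the source of their fluctuations.

**LEMMA 1.** *(i) We have $\overline{\rm MV}^S\to{\rm MV}$ as $S\to\infty$, and $\sum_{S\ge2}|\overline{\rm MV}^{S+1}-\overline{\rm MV}^S|\le C\,{\rm MV}$.*

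*(ii) Let $f$ be any bounded measurable function from $\mathbb T$ to a real separable Hilbert space, and put $W_Sf(v)=A_Sf(v-1/S)-A_Sf(v)$. Then*

$$
r_S(f)=2\int_{\mathbb T}\psi(Sv)\,\langle f(v),W_Sf(v)\rangle\,dv .
$$

### 2.2 Estimation procedure

Consider $n$ independent copies of $(X_1,\ldots,X_p,Y)$. A subscript $j$ marks an index computed for $X_j$. Cut the sample at the empirical $g/S$-quantiles of $Y$. Let $\hat p_g$ be the proportion of observations in slice $g$, and let $\widehat F_{jg}$ and $\widehat F_j$ be the empirical distribution functions of $X_j$ in that slice and in the whole sample. Then

$$
\widehat{\rm MV}_j^S=\sum_{g=1}^S\hat p_g\int(\widehat F_{jg}-\widehat F_j)^2\,d\widehat F_j .
$$

For a set $\mathcal S$ of $K$ integers in $[2,M]$, put

$$
\widehat\omega_j=\frac1K\sum_{S\in\mathcal S}\widehat{\rm MV}_j^S,\qquad
\overline\omega_j=\frac1K\sum_{S\in\mathcal S}\overline{\rm MV}_j^S .
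$$

The FMV filter keeps the set $\widehat{\mathcal D}$ of the $d_n$ covariates with the largest $\widehat\omega_j$. The active set $\mathcal D$ is the smallest set of covariates given which $Y$ is independent of the others.

## 3 Theoretical properties

Let $\varphi$ be Euler's totient function, and define

$$
L(x)=\log\log(16+x),\qquad \ell(K,M)=L(\min\{K,M/K\}).
$$

**THEOREM 1** (Stability in the Number of Slices). *For every distribution of $(X,Y)$ with $Y$ continuous,*

$$
\sum_{S\ge2}\frac{\varphi(S)}S\,r_S^2\le C\,{\rm MV}. \tag{3.1}
$$

*Moreover, for every set $\mathcal S$ of $K$ integers in $[2,M]$,*

$$
\frac1K\sum_{S\in\mathcal S}|r_S|\le C\Big\{{\rm MV}\,\frac{\ell(K,M)}K\Big\}^{1/2}. \tag{3.2}
$$

Thus any $K$ distinct slicings are as accurate, up to $\ell^{1/2}$, as one would expect from $K$ slicings with independent random offsets. The next theorem shows that the dependence on $K$ and $M$ in (3.2) is the best possible.

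**THEOREM 2** (Rank Reversal). *There is $c_0>0$ with the following property. Let $K$ and $M$ be integers with $1\le K\le c_0M$, and put $\delta=c_0\{\ell(K,M)/K\}^{1/2}$. There is a set $\mathcal S$ of $K$ integers in $[M/4,M-1]$, no two consecutive, such that for every $p\ge2$ some distribution of $(X_1,\ldots,X_p,Y)$ with continuous marginals has $\mathcal D=\{1\}$ and satisfies, for all $j\ge2$,*

$$
{\rm MV}_1^S\le{\rm MV}_j^S-\delta,\qquad {\rm MV}_1^{S+1}\ge{\rm MV}_j^{S+1}+\delta\qquad(S\in\mathcal S),
$$

$$
{\rm MV}_1\ge{\rm MV}_j+\delta,\qquad \overline{\rm MV}_1^T\ge\overline{\rm MV}_j^T+\delta\qquad(T\ge2).
$$

To count jumps, consider chains $2\le S_1<T_1\le S_2<T_2\le\cdots\le S_k<T_k\le M$, and all distributions with $Y$ continuous. Let $J(M,\Delta)$ be the largest $k$ for which some chain and distribution have $|{\rm MV}^{T_i}-{\rm MV}^{S_i}|\ge\Delta$ for all $i$. Let $R(M,\Delta)$ be the largest $k$ for which ${\rm MV}_1^S-{\rm MV}_2^S$ can be at most $-\Delta$ at every $S_i$ and at least $\Delta$ at every $T_i$. Put

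$$
N(M,\Delta)=\min\Big\{M,\ \Delta^{-2}L\big(\min\{\Delta^{-1},M\Delta^2\}\big)\Big\}.
$$

**THEOREM 3** (Exact Orders). *There are absolute constants $M_0$ and $\Delta_0>0$ such that, for $M\ge M_0$ and $0<\Delta\le\Delta_0$,*

$$
J(M,\Delta)\asymp R(M,\Delta)\asymp N(M,\Delta).
$$

*In particular, both counts have order $\Delta^{-2}\log\log(1/\Delta)$ for all $M\ge\Delta^{-3}$. With suprema over the same distributions, we also have*

$$
\sup\sum_{S=2}^{M-1}|{\rm MV}^{S+1}-{\rm MV}^S|\asymp\sqrt M,\qquad
\sup\sum_{S=2}^{M-1}({\rm MV}^{S+1}-{\rm MV}^S)^2\asymp\log\log M .
$$

Lemma 1(iii) of Yan and Tang (2016) states that the sliced index converges to MV under a continuity assumption. Theorem 3 bounds the fluctuations of this convergence optimally, without that assumption. For their choice $M=\lceil n^{1/3}\rceil$ and a margin $\Delta=n^{-\tau}$, reversals occupy a vanishing proportion of the slice numbers if $0<\tau<1/6$. They can occupy a positive proportion if $\tau\ge1/6$.

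We now turn to screening. Condition (C1) of Yan and Tang (2016) asks for a set $\mathcal E\supset\mathcal D$ whose indices exceed all others by $\Delta$ under *each* slicing. We use a condition that does not involve the positions of the cuts.

**(C1′)** There is a set $\mathcal E\supset\mathcal D$ with $|\mathcal E|\le d_n$ and $\min_{j\in\mathcal E}\overline\omega_j-\max_{j\notin\mathcal E}\overline\omega_j\ge\Delta>0$.

**THEOREM 4** (Sure Screening Property and Its Failure). *(i) Let $Y$ be continuous, and let $\mathcal S$ be any set of $K$ integers in $[2,M]$. If (C1′) holds with*

$$
\Delta\ge C\Big[\Big\{\frac{\ell(K,M)}K\Big\}^{1/2}+\frac Mn\Big], \tag{3.3}
$$

*then $\mathbb P(\mathcal D\subset\widehat{\mathcal D})\ge1-Cp\exp(-cn\Delta^2)$.*

*(ii) The set $\mathcal S$ and the distribution in Theorem 2 satisfy (C1′) with $\Delta=\delta$ and any $d_n\ge1$. With probability at least $1-Cp\exp(-cn\delta^2/M^2)$, the filter based on $\mathcal S$ ranks $X_1$ last, while the filter based on $\{S+1:S\in\mathcal S\}$ ranks it first.*

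For $M\ge M_0$ and $\Delta\le\Delta_0$, the proof of Theorem 3 translates this into a number of slicings. Condition (3.3) holds for every $\mathcal S$ once $K\ge CN(M,\Delta)$ and $M\le cn\Delta$. For every $K\le cN(M,\Delta)$, some $\mathcal S$ fails as in (ii), with a gap of at least $\Delta$.

By (3.2), part (i) also applies under (C1) and (3.3) if $d_n\ge|\mathcal E|$, after enlarging $C$. For $\Delta=n^{-\tau}$ and $M=n^\kappa$ satisfying (3.3), it allows $\log p=O(n^\xi)$ with $\xi<1-2\tau$, compared with $\xi<1-2\tau-\kappa$ in Yan and Tang (2016).

Part (i) does not use their continuity condition (C2), which matters for their recommended scheme. When the smallest slicing has three slices, (C2) bounds the oscillation of $F_j(x\mid y)$ in $y$ by $3\Delta/8$. This gives ${\rm MV}_j\le9\Delta^2/64<\Delta$ for every $j$, which is incompatible with (C1).

## 4 An example

We construct the distribution in Theorem 2. For $M\ge16$, let $\nu=\lceil M/16\rceil$ and $e_\nu(v)=e(\nu v)$. For a measurable function $H:\mathbb T\to[-1,1]$, put

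$$
\phi_S={\rm Im}\,(\overline{e_\nu}\,P_Se_\nu),\qquad \alpha_S=\int_{\mathbb T}\phi_SH .
$$

**LEMMA 2.** *There is $c_1>0$ with the following property. If $1\le K\le c_1M$ and $\varepsilon=c_1\{\ell(K,M)/K\}^{1/2}$, then there are a function $H$ as above and a set $\mathcal S$ of $K$ integers in $[M/4,M-1]$, no two consecutive, such that*

$$
\alpha_S\ge4\varepsilon,\qquad|\alpha_{S+1}|\le\varepsilon\qquad(S\in\mathcal S).
$$

When $\ell(K,M)$ is large, $\mathcal S$ is drawn from many multiples of a cluster of integers with small prime factors. The slicings within a cluster share many cuts, so their errors reinforce each other.

Let $f_\pm=e_\nu(1\pm iH)$. Identifying $\mathbb C\times\mathbb R$ with $\mathbb R^3$, define the centred functions

$$
g_1=\Big(f_--\int f_-,\ \sqrt{96\varepsilon}\,\psi\Big),\qquad g_2=\Big(f_+-\int f_+,\ 0\Big).
$$

Since $|\alpha_S|\le1$, we have $\varepsilon\le1/4$, so both functions are bounded by an absolute constant. Let $\chi_1,\chi_2,\chi_3$ be orthonormal in $L^2[0,1]$, continuous, linear on each quarter of $[0,1]$, and zero at $0$ and $1$. For a small absolute constant $a>0$,

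$$
G_k(x\mid v)=x+a\sum_{m=1}^3g_{k,m}(v)\chi_m(x),\qquad k=1,2, \tag{4.1}
$$

are distribution functions on $[0,1]$. Their densities are constant on each quarter and lie in $[1/2,3/2]$.

Let $Y$ be uniform on $[0,1)$. Given $Y=v$, draw independent labels $Z_1,Z_2\in\{0,1,2,3\}$, using the probabilities of the four quarters under $G_1(\cdot\mid v)$ and $G_2(\cdot\mid v)$ respectively. Let $U_1,\ldots,U_p$ be uniform on $[0,1)$, and let $U_0$ be uniform on $\{0,\ldots,m_0-1\}$ for a large integer $m_0$. These variables are independent of each other and of $(Y,Z_1,Z_2)$. Set

$$
X_1=\frac14\Big\{Z_1+\frac{U_0+(Z_2+U_1)/4}{m_0}\Big\},\qquad X_j=\frac{Z_2+U_j}4\quad(j\ge2). \tag{4.2}
$$

The label $Z_2$ is stored in the low-order digits of $X_1$, a device also used by Shah and Peters (2020). This makes $X_2,\ldots,X_p$ inactive while hardly changing the indices of $X_1$.

## 5 Discussion

Theorems 1–3 give an exact form to the belief that the number of slices matters little. For a continuous response and quantile slicing, the number of substantial disagreements is bounded uniformly over all distributions and all $M$. This bound is nevertheless much larger than the bound $1/\Delta$ for nested slicings.

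The result depends on the boundedness of distribution functions. Consider instead the index ${\rm var}\{E(X\mid\text{slice})\}$ of sliced inverse regression, with

$$
X=(m/2)^{1/2}\{I(1/2\le V<1/2+1/m)-I(1/2-1/m\le V<1/2)\}.
$$

Then ${\rm var}(X)=1$. For $S\le m/2$, the index is $0$ when $S$ is odd and $S/m$ when $S$ is even. The number of jumps of size $1/4$ is therefore unbounded as $m$ grows.

The lower bounds have three limitations. First, Theorem 4(ii) concerns the worst set of $K$ slice numbers, and particular sets may enjoy more cancellation. Second, the extremal conditional distributions oscillate rapidly in the response, so the lower bounds do not apply to a fixed smoothness class. Third, we have not optimized the constants, and we make no optimality claim for the term $M/n$ in (3.3).

## Appendix

The letter $\varpi$ denotes a prime. Put $\gamma(S,T)=\gcd(S,T)^2/(ST)$. For a finitely supported real sequence $u=(u_S)$, define

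$$
\Gamma(u)=\sum_{1/4\le S/T\le4}|u_Su_T|\,\gamma(S,T),
$$

and write $\Gamma(\mathcal A)$ when $u$ is the indicator of a set $\mathcal A$. We use the identities

$$
\sum_{m,m'\ge1:\ mS=m'T}\frac1{mm'}=\frac{\pi^2}6\gamma(S,T),\qquad
\int_{\mathbb T}\psi(Sv)\psi(Tv)\,dv=\frac{\gamma(S,T)}{12}. \tag{A.1}
$$

The second is Franel's identity, and follows from the first by Parseval's identity. We also use Mertens' estimates $\prod_{\varpi\le y}(1-1/\varpi)^{-1}\asymp\log y$ and $\sum_{\varpi\le y}(\log\varpi)/\varpi\le C\log y$ for $y\ge2$. Finally, $L\ge1$ and $L(xy)\le L(x)+L(y)$, so

$$
\ell(K,M)\le\ell(k,M)+L(k/K)\le C(k/K)^{1/2}\ell(k,M)\qquad(1\le K\le k\le M). \tag{A.2}
$$

**Proof of Lemma 1.** Let $s(x)=\{\sin(\pi x)/(\pi x)\}^2$. By Parseval's identity, $\overline{\rm MV}^S=\beta(1/S)$, where

$$
\beta(\lambda)=\int_{\mathbb T}\Big\|\frac1\lambda\int_v^{v+\lambda}f\Big\|^2dv=\sum_{\xi\in\mathbb Z}\|\hat f(\xi)\|^2s(\xi\lambda). \tag{A.3}
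$$

Part (i) follows because $s(0)=1$ and $|s'(x)|\le C\min(1,x^{-2})$ is integrable.

For (ii), the function $\Phi(v)=\|A_Sf(v)\|^2$ is Lipschitz, with

$$
\Phi'(v)=2S\langle A_Sf(v),f(v+1/S)-f(v)\rangle\quad\text{a.e.}
$$

Integration by parts on each slice gives

$$
r_S=\frac1S\sum_{g=1}^S\Phi(g/S)-\int_{\mathbb T}\Phi=\frac1S\int_{\mathbb T}\psi(Sv)\Phi'(v)\,dv .
$$

Translating the term containing $f(v+1/S)$ by $1/S$ proves (ii). ∎

**LEMMA 3.** *If $f$ is as in Lemma 1(ii) and $\|f(v)\|\le1$, then*

$$
\Big|\sum_{S\ge2}u_Sr_S(f)\Big|\le C\|f\|_2\,\Gamma(u)^{1/2}.
$$

**Proof of Lemma 3.** We use Rademacher–Menshov chaining in $S$. The operator $W_S$ has Fourier multiplier $w(\xi/S)$, where $w(x)=-2i\sin^2(\pi x)/(\pi x)$. We have

$$
|w(x)|\le C\min(|x|,|x|^{-1}),\qquad|w'(x)|\le C\min(1,|x|^{-1}).
$$

For $0\le l\le m$, divide $[2^m,2^{m+1})$ into $2^l$ equal intervals. Let $\mathcal I_l$ be the collection of these intervals over all $m\ge l$. For $I\in\mathcal I_0$, put $D_I=W_{\min I}$. For $I\in\mathcal I_l$ with parent $I'\in\mathcal I_{l-1}$, put $D_I=W_{\min I}-W_{\min I'}$. Then $W_S=\sum_l\sum_{I\in\mathcal I_l:\,S\in I}D_I$.

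Let $I\in\mathcal I_l$ lie in $[2^m,2^{m+1})$, and put $x=|\xi|2^{-m}$. The multiplier of $D_I$ at $\xi$ has modulus at most $C\min(2^{-l}x,2^{-l},x^{-1})$. The squares of these bounds sum over $m$ to at most $C(l+1)4^{-l}$. There are $2^l$ intervals for each $m$, so

$$
\sum_{I\in\mathcal I_l}\|D_If\|_2^2\le C(l+1)2^{-l}\|f\|_2^2 .
$$

Put $\Psi_I(v)=\sum_{S\in I}u_S\psi(Sv)$. By (A.1), $\sum_{I\in\mathcal I_l}\|\Psi_I\|_2^2\le\Gamma(u)$ for every $l$. Lemma 1(ii) and the Cauchy–Schwarz inequality now give

$$
\Big|\sum_Su_Sr_S\Big|\le2\sum_{l\ge0}\sum_{I\in\mathcal I_l}\|\Psi_I\|_2\|D_If\|_2
\le C\|f\|_2\,\Gamma(u)^{1/2}\sum_{l\ge0}(l+1)^{1/2}2^{-l/2}.
$$

The last series converges. ∎

**LEMMA 4.** *(i) $\Gamma(u)\le C\sum_Su_S^2\,S/\varphi(S)$.*

*(ii) If $\mathcal A$ consists of $K$ integers in $[1,M]$, then $\Gamma(\mathcal A)\le CK\ell(K,M)$.*

**Proof of Lemma 4.** Write $T/S=b/a$ in lowest terms. Then $a\mid S$ and $\gamma(S,T)=1/(ab)$. Since $\sum_{a/4\le b\le4a}1/b\le C$,

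$$
\sum_{T:\,1/4\le S/T\le4}\gamma(S,T)\le C\sum_{a\mid S}\frac1a\le C\frac S{\varphi(S)} .
$$

Part (i) follows from $2|u_Su_T|\le u_S^2+u_T^2$. For (ii) we prove two bounds.

*The bound $CKL(M/K)$.* For $r\ge2$, put $h_\varpi=(1-1/\varpi)^{-r}-1$. Expanding $\{S/\varphi(S)\}^r=\prod_{\varpi\mid S}(1+h_\varpi)$ gives

$$
\frac1M\sum_{S\le M}\Big\{\frac S{\varphi(S)}\Big\}^r\le\prod_\varpi\Big(1+\frac{h_\varpi}\varpi\Big)
\le\prod_{\varpi\le r}\Big(1-\frac1\varpi\Big)^{-r}\prod_{\varpi>r}\Big(1+\frac{Cr}{\varpi^2}\Big)\le(C\log r)^r .
$$

By Hölder's inequality, $\sum_{S\in\mathcal A}S/\varphi(S)\le CK(M/K)^{1/r}\log r$. Take $r=\log(16+M/K)$ and apply (i).

*The bound $CKL(K)$.* Let $y=\{2\log(16+K)\}^4$. Call a pair $(S,T)$ *smooth* if $S/T$, in lowest terms, involves only primes up to $y$. As in the proof of (i), smooth pairs contribute to $\Gamma(\mathcal A)$ at most

$$
CK\prod_{\varpi\le y}(1-1/\varpi)^{-1}\le CKL(K).
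$$

For the other pairs we use the Poisson integral of Aistleitner, Berkes and Seip (2015), with a moment argument as in Lewko and Radziwiłł (2017). For each prime dividing an element of $\mathcal A$, let $\theta_\varpi$ be an independent uniform point of $\mathbb T$. Write $S=\prod\varpi^{k_\varpi(S)}$, and put

$$
\Theta=\sum_{S\in\mathcal A}e\Big(\sum_\varpi k_\varpi(S)\theta_\varpi\Big),\qquad
\Pi_\varpi=\sum_{m\in\mathbb Z}\varpi^{-|m|}e(m\theta_\varpi)\in\Big[\frac{\varpi-1}{\varpi+1},\frac{\varpi+1}{\varpi-1}\Big].
$$

Let $\Pi'$ and $\Pi''$ be the products of the $\Pi_\varpi$ over $\varpi\le y$ and over $\varpi>y$. They are independent and have mean one. Since $\gamma(S,T)=\prod\varpi^{-|k_\varpi(S)-k_\varpi(T)|}$, the sum of $\gamma$ over all nonsmooth pairs in $\mathcal A$ equals $E\{|\Theta|^2\Pi'(\Pi''-1)\}$.

We have $E|\Theta|^2=K$, $|\Theta|\le K$ and $\Pi'\le C\log^2y$. With $\eta=y^{-1/4}$, the sum is therefore at most

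$$
C\eta K\log^2y+K^2E\{\Pi''I(\Pi''>1+\eta)\}.
$$

The first term is at most $CK$. The variable $\log\Pi_\varpi$ has nonpositive mean and a range of length at most $C/\varpi$. Hoeffding's lemma gives $E(\Pi'')^r\le\exp(Cr^2/y)$. With $r=\sqrt y$, the second term is at most

$$
CK^2(1+\eta)^{1-r}\le CK^2\exp(-y^{1/4}/2)\le CK .
$$

The two bounds together prove (ii). ∎

**LEMMA 5.** *For an integer $y\ge1$, let $Q_y=\prod_{\varpi\le y}\varpi^{\varpi-1}$. There are $x\in[1,Q_y]$ and a nonempty set $B\subset[x,2x)$ of divisors of $Q_y$ such that*

$$
\sum_{b,b'\in B}\gamma(b,b')\ge c|B|(1+\log y).
$$

**Proof of Lemma 5.** For $y=1$ take $B=\{1\}$. For $y\ge2$ we start, as Gál (1949) did, from the set $B_*$ of all divisors of $Q_y$. It satisfies

$$
\sum_{b,b'\in B_*}\gamma(b,b')=\prod_{\varpi\le y}\sum_{0\le k,k'<\varpi}\varpi^{-|k-k'|}
\ge|B_*|\prod_{\varpi\le y}\Big(1+\frac2\varpi-\frac2{\varpi^2}\Big)\ge c|B_*|\log^2y .
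$$

Choose $(b,b')$ with probability proportional to $\gamma(b,b')$. The exponents of $\varpi$ in $b$ and $b'$ have mean absolute difference at most $2\sum_{m\ge1}m\varpi^{-m}\le C/\varpi$. Hence $E|\log(b/b')|\le C\log y$.

Put $B_m=B_*\cap[2^m,2^{m+1})$ and $\Psi_m(v)=\sum_{b\in B_m}\psi(bv)$. By Markov's inequality, at least half of the sum above comes from pairs in $B_m\times B_{m'}$ with $|m-m'|\le C\log y$. Thus, by (A.1),

$$
c|B_*|\log^2y\le\sum_{|m-m'|\le C\log y}\int\Psi_m\Psi_{m'}\le C\log y\sum_m\|\Psi_m\|_2^2 .
$$

Since $|B_*|=\sum_m|B_m|$, one of the nonempty sets $B_m$ has the required property. ∎

**Proof of Lemma 2.** For $S\in[M/4,M]$, the ratio $z=\nu/S$ lies in $[1/16,1/2]$. The slice containing $v$ has midpoint $v-\psi(Sv)/S$. Direct integration gives

$$
\phi_S(v)=-\frac{\sin\pi z}{\pi z}\sin\{2\pi z\psi(Sv)\}
=\sum_{m\ge1}\frac{2m\sin^2\pi z}{\pi^2z(m^2-z^2)}\sin(2\pi mSv).
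$$

The $m$th coefficient is positive and of order $1/m$. So $\int\phi_S\phi_T\asymp\gamma(S,T)$ by (A.1). For any set $\mathcal A$ of integers in $[M/4,M]$ and any $|H|\le1$, Lemma 4(ii) gives

$$
\sum_{S\in\mathcal A}|\alpha_S|\le\max_\pm\Big\|\sum_{S\in\mathcal A}\pm\phi_S\Big\|_2\le C\{|\mathcal A|\,\ell(|\mathcal A|,M)\}^{1/2}. \tag{A.4}
$$

Suppose that $H$ has period $1/q$ for a prime $q$ dividing no element of $\mathcal A$. Then only the terms with $q\mid m$ contribute to $\alpha_S$. Their coefficients are of order $1/(qm')$, where $m=qm'$. In this case the last bound in (A.4) can be divided by $q$.

*Step 1: choice of slice numbers.* Let $q$ be a prime, to be fixed in Step 3. Until then, no constant depends on $q$. Let $k$ be an integer with $1\le k\le M/(8q)$, and put $\Lambda=\ell(k,M)$. Let $y\ge1$ be the largest integer with

$$
Q_y^{13}\le\min\{k,M/(8qk)\}.
$$

Since $\log Q_{y+1}\le(y+1)^3$, maximality of $y$ gives

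$$
\Lambda\le L(8q)+L(Q_{y+1}^{13})\le C(\log q)(1+\log y). \tag{A.5}
$$

Write $Q=Q_y$, take $x$ and $B$ from Lemma 5, and put $h=\lfloor k/|B|\rfloor$. Then $h\ge Q^{12}$ and $h|B|\ge k/2$. The interval $[M/(4qx),M/(2qx))$ contains at least $\lfloor M/(4qQ^2)\rfloor\ge k$ integers congruent to $1$ modulo $Q$. Choose a set $\mathcal T$ of $h$ of them, and let

$$
\mathcal A=\{qtb:\ t\in\mathcal T,\ b\in B\}.
$$

These products are distinct, because $t$ is coprime to $Q$ and $b$ divides $Q$. They lie in $[M/4,M-1]$, no two are consecutive, and $|\mathcal A|\le k$.

*Step 2: choice of $H$.* We use many dilates of one cluster, as in the divergence examples of Aistleitner, Berkes and Seip (2015). Put $\Omega_t=\sum_{b\in B}\phi_{qtb}$ and $\Sigma=\sum_{t\in\mathcal T}\Omega_t^2$. By Lemma 5,

$$
\int\Sigma\ge ch|B|(1+\log y).
$$

We can write $\Omega_t(v)=o_t(qtv)$, where $o_t$ has period one, is bounded by $Q$, and has variation at most $CQ^2$ over a period. The $m$th Fourier coefficient of $o_t^2$ is therefore at most $CQ^3/|m|$ in modulus for $m\ne0$. By (A.1) and Lemma 4(ii),

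$$
\int\Big(\Sigma-\int\Sigma\Big)^2\le CQ^6\sum_{t,t'\in\mathcal T}\gamma(t,t')\le CQ^6hL(h)\le CQ^6h^{3/2}\le Ch^2 .
$$

Thus $\int\Sigma^2\le C(\int\Sigma)^2$. Hölder's inequality $\int\Sigma\le(\int\Sigma^{1/2})^{2/3}(\int\Sigma^2)^{1/3}$ then gives $\int\Sigma^{1/2}\ge c(\int\Sigma)^{1/2}$. By Khintchine's inequality and (A.5), there are signs $\epsilon_t$ with

$$
\int\Big|\sum_t\epsilon_t\Omega_t\Big|\ge c\int\Sigma^{1/2}\ge c\,(k\Lambda/\log q)^{1/2}.
$$

Let $H$ be the sign of $\sum_t\epsilon_t\Omega_t$, which has period $1/q$. Then $\sum_{S\in\mathcal A}|\alpha_S|$ is at least the integral on the left. After replacing $H$ by $-H$ if necessary,

$$
\sum_{S\in\mathcal A}\max(\alpha_S,0)\ge8k\varepsilon',\qquad\varepsilon'=c\Big(\frac\Lambda{k\log q}\Big)^{1/2}.
$$

*Step 3: selection.* Let $\mathcal A_1=\{S\in\mathcal A:\alpha_S\ge4\varepsilon'\}$, and write $|\mathcal A_1|=\theta k$. By (A.4) and (A.2),

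$$
4k\varepsilon'\le\sum_{S\in\mathcal A_1}\alpha_S\le C\theta^{1/4}(k\Lambda)^{1/2}.
$$

Hence $\theta\ge c/\log^2q$. No number $S+1$ with $S\in\mathcal A$ is divisible by $q$. The improved form of (A.4), with (A.2), gives

$$
\sum_{S\in\mathcal A}|\alpha_{S+1}|\le Cq^{-1}(k\Lambda)^{1/2}.
$$

So at most $Ck(\log q)^{1/2}/q$ elements of $\mathcal A$ have $|\alpha_{S+1}|>\varepsilon'$.

Now fix $q$ to be a sufficiently large prime. For an absolute constant $\theta_0\in(0,1]$, at least $\theta_0k$ elements of $\mathcal A$ satisfy both $\alpha_S\ge4\varepsilon'$ and $|\alpha_{S+1}|\le\varepsilon'$. Given $K\le c_1M$ with $c_1$ small, take $k=\lceil K/\theta_0\rceil\le M/(8q)$, and let $\mathcal S$ consist of $K$ of these elements. By (A.2), $\varepsilon'\ge\varepsilon$ if $c_1$ is small enough. Multiplying $H$ by $\varepsilon/\varepsilon'$ completes the proof. ∎

**Proof of Theorem 1.** For (3.1), apply Lemmas 3 and 4(i) with $u_S=r_S\varphi(S)/S$ for $2\le S\le M$, and let $M\to\infty$. For (3.2), apply Lemmas 3 and 4(ii) with $u_S={\rm sign}(r_S)I(S\in\mathcal S)$. ∎

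**Proof of Theorem 2.** Since $P_S$ is an orthogonal projection,

$$
\|P_Sf_+\|_2^2-\|P_Sf_-\|_2^2=4\,{\rm Re}\int(P_Se_\nu)\,\overline{ie_\nu H}=4\alpha_S .
$$

Since $A_T^*A_Te_\nu=s(\nu/T)e_\nu$, the corresponding difference for $A_T$ is $4s(\nu/T)\,{\rm Re}(-i\int H)=0$. Also $|f_+|=|f_-|$ and $\int f_+=-\int f_-$. Direct calculation gives $12\|P_S\psi\|_2^2=1-S^{-2}$ and $12\|A_T\psi\|_2^2=(1-1/T)^2$. Consequently,

$$
\begin{aligned}
\|P_Sg_1\|_2^2-\|P_Sg_2\|_2^2&=8\varepsilon(1-S^{-2})-4\alpha_S,\\
\|A_Tg_1\|_2^2-\|A_Tg_2\|_2^2&=8\varepsilon(1-1/T)^2\ge2\varepsilon,\\
\|g_1\|_2^2-\|g_2\|_2^2&=8\varepsilon .
\end{aligned}
$$

By Lemma 2, the first difference is at most $-8\varepsilon$ at each $S\in\mathcal S$, and at least $2\varepsilon$ at each $S+1$.

A covariate with conditional distribution (4.1) has a uniform marginal. Its three indices are $a^2$ times the squared norms of $P_Sg_k$, $A_Tg_k$ and $g_k$. In (4.2), each $X_j$ with $j\ge2$ has conditional distribution $G_2$. The conditional distribution function of $X_1$ agrees with $G_1$ at the multiples of $1/(4m_0)$, so it is uniformly within $C/m_0$ of $G_1$.

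Each index is the integral, with respect to the marginal distribution, of a function of $x$ with variation at most $4$. All indices of $X_1$ are therefore within $C/m_0$ of those for $G_1$. For large $m_0$, the required inequalities hold with margin $a^2\varepsilon$, and we take $c_0=\min(1,a^2)c_1$.

Finally, $X_1$ determines $Z_2$, so $Y$ is independent of $(X_2,\ldots,X_p)$ given $X_1$. Given $(X_2,\ldots,X_p)$, the response has a positive density, and the conditional law of $Z_1$ still varies with $Y$. Since $X_1$ determines $Z_1$, it cannot be omitted. Hence $\mathcal D=\{1\}$. ∎

**Proof of Theorem 3.** Put $x=\min(\Delta^{-1},M\Delta^2)$ and $N=N(M,\Delta)$. Each reversal requires a jump of size $\Delta$ in one of the two covariates, so $R\le2J$. It suffices to bound $J$ from above and $R$ from below.

For a chain of $k$ jumps, Lemma 1(i) and (3.2) give

$$
k\Delta\le C+\sum_i|r_{S_i}|+\sum_i|r_{T_i}|\le C\{k\ell(k,M)\}^{1/2}.
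$$

If $k\le\Delta^{-2}$, then $k\le N$. Otherwise $M/k\le M\Delta^2$. Also $k\le C\Delta^{-2}L(k)$ implies $k\le C\Delta^{-4}$. Hence $\ell(k,M)\le CL(x)$, and $k\le CN$.

For the lower bound, let $K=\lfloor c'N\rfloor$ with $c'=\min(c_0,c_0^2/2,1)$. For suitable $M_0$ and $\Delta_0\le c'/2$, we have $1\le K\le c_0M$ and $K\ge c'N/2$. We claim that $\ell(K,M)\ge L(x)/2$. This is clear if $x\le16$. If $x>16$, then $N\ge\Delta^{-2}$, so $K\ge\Delta^{-1}\ge x$. In that case also $M/K\ge x/L(x)\ge\sqrt x$, and the claim follows from $L(x)\le2L(\sqrt x)$.

Since $K\le c'\Delta^{-2}L(x)$, the margin in Theorem 2 satisfies $\delta\ge\Delta$. The pairs $(S,S+1)$ with $S\in\mathcal S$ then show that $R\ge K$.

The upper bound on the total variation follows from Lemma 1(i) and (3.2) with $K=M-1$. The upper bound on the quadratic variation follows from Lemma 1(i), (3.1), and $S/\varphi(S)\le CL(M)$ for $S\le M$. The last inequality is the case $K=1$ of the Hölder estimate in Lemma 4.

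In Theorem 2, one of $X_1$ and $X_2$ has at least $K/2$ jumps of size $\delta$ between consecutive slice numbers. Taking $K=\lfloor c_0M\rfloor$ and $K=\lfloor\sqrt M\rfloor$ gives the two matching lower bounds. ∎

**Proof of Theorem 4.** We use two standard inequalities.

- Kiefer (1961): in one or two dimensions, an empirical distribution function satisfies $\mathbb P(\|\widehat F-F\|_\infty\ge t)\le C\exp(-nt^2)$.
- McDiarmid (1989): if changing one of $n$ independent observations changes a statistic by at most $b/n$, then the statistic deviates from its mean by $t$ or more with probability at most $2\exp(-2nt^2/b^2)$.

Since $\Delta,\delta\le1$, we may assume $M\le n/8$. Otherwise (3.3) fails and the bound in (ii) is trivial.

Fix $j$ and drop it from the notation. Let $\rho$ be the uniform distance between the empirical and true distribution functions of $(X,V)$. Order the observations by $V$. Let $\zeta_i=I(X_{[i]}\le\cdot)-F\in L^2(dF)$, where $X_{[i]}$ is the covariate of the $i$th ordered observation, and put $\tilde f(v)=\zeta_{\lceil nv\rceil}$.

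Replacing $\widehat F$ by $F$ in $\widehat{\rm MV}^S$, both in the integrand and in the measure, costs $O(\rho)$. On the scale of ranks divided by $n$, the ends of the empirical slices are within $1/n$ of the multiples of $1/S$. Hence

$$
\widehat{\rm MV}^S=\|P_S\tilde f\|_2^2+O(\rho+S/n). \tag{A.6}
$$

*Part (i).* Lemmas 3 and 4(ii) apply to $\tilde f$ for every sample. With $m=\lfloor n/S\rfloor$ and indices taken modulo $n$,

$$
\|A_S\tilde f\|_2^2=\Xi_S+O(S/n),\qquad\Xi_S=\frac1n\sum_{i=1}^n\Big\|\frac1m\sum_{l=1}^m\zeta_{i+l}\Big\|^2 .
$$

Therefore

$$
\widehat\omega=\frac1K\sum_{S\in\mathcal S}\Xi_S+O\big(\rho+M/n+\{\ell(K,M)/K\}^{1/2}\big). \tag{A.7}
$$

Inserting an observation into a cyclic list creates one new window of length $m$, and changes $m-1$ other windows in one entry each. The sum defining $n\Xi_S$ thus changes by $O(1)$. Replacing an observation is a deletion followed by an insertion. So McDiarmid's inequality applies to $K^{-1}\sum_S\Xi_S$ with an absolute constant $b$.

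To compute the mean, let $V_1$ belong to the first unordered observation. Let $\lambda$ be the length of the arc from $V_1$ to its $(m+1)$th successor. Then $\lambda$ is independent of $V_1$ and has the ${\rm Beta}(m+1,n-m-1)$ distribution. Given $V_1$ and $\lambda$, the $m$ intermediate observations, taken in random order, are independent draws from the law of $(X,V)$ conditioned on that arc. By exchangeability and (A.3),

$$
E\Xi_S=E\beta(\lambda)+O(1/m).
$$

The functions $xs'(x)$ and $x^2s''(x)$ are bounded, so $|\beta'(t)|\le C/t$ and $|\beta''(t)|\le C/t^2$. Consequently,

$$
|\beta(\lambda)-\beta(1/S)-\beta'(1/S)(\lambda-1/S)|\le CS^2(\lambda-1/S)^2 .
$$

This follows from Taylor's formula if $\lambda\ge1/(2S)$, and from $0\le\beta\le1$ otherwise. Since $|E\lambda-1/S|\le1/n$ and $E(\lambda-1/S)^2\le C/(nS)$, we obtain $E\Xi_S=\overline{\rm MV}^S+O(S/n)$.

Now (A.7), (3.3), the two probability inequalities and a union bound give

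$$
\mathbb P\Big(\max_j|\widehat\omega_j-\overline\omega_j|\ge\Delta/2\Big)\le Cp\exp(-cn\Delta^2).
$$

Outside this event, the covariates in $\mathcal E$ occupy the first $|\mathcal E|$ places.

*Part (ii).* Condition (C1′) holds with $\mathcal E=\{1\}$ by Theorem 2. The $i$th order statistic of $V$ is within $\rho$ of $i/n$. It follows that

$$
\sup_{0\le t\le1}\Big\|\int_0^t(\tilde f-f)\Big\|\le C(\rho+1/n).
$$

Together with (A.6), this gives $|\widehat{\rm MV}^S-{\rm MV}^S|\le CM(\rho+1/n)$ for all $S\le M$.

We may assume that $n\delta^2/M^2$ exceeds a large constant, since otherwise the claim is trivial. By Kiefer's inequality, these errors are below $\delta/2$ for all $j$, except with probability $Cp\exp(-cn\delta^2/M^2)$. Theorem 2 then gives both rankings. ∎
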